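# The Memory Cost of Best-of-$N$ Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p$ be a memoryless language model that emits $m$ tokens, and let the reward of a response be the sum of its token rewards. For $N=e^{m\delta}$, best-of-$N$ is known to be within $o(m)$ of the optimal KL-constrained model in KL divergence. The latter model is memoryless, but best-of-$N$ is not. We ask how much memory a left-to-right generator needs in order to imitate best-of-$N$, and find that the answer depends on the arithmetic of the token rewards.

Let $d$ be the rank over $\mathbb Q$ of the reward differences. For badly approximable rewards, we prove a threshold at $m^{1-1/(2d)}$ states: the best achievable total variation distance tends to $0$ above it and to $1$ below it. Below the threshold, the smallest reverse KL divergence achievable with $S$ states has order $mS^{-2d/(2d-1)}$. The same exponents hold for almost every reward and for every algebraic reward. For an arbitrary reward, we determine the reverse KL tradeoff up to a factor $S^{o(1)}$. The upper bounds use a counter of rounded rewards, and the lower bounds hold for all time-dependent hidden Markov generators.

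## 1 Introduction

Best-of-$N$ aligns a language model by drawing $N$ responses and keeping the one with the largest reward. Yang et al. (2024) explained its good reward-KL tradeoff for memoryless models and linear rewards, by showing that its KL divergence per token to the optimal KL-constrained model vanishes. Balasundaram and Rameshwar (2026) extended this result to Markov models. Since drawing $N$ responses is expensive, several methods *distill* best-of-$N$ into a single autoregressive model, often by minimizing a forward or reverse KL divergence (Sessa et al., 2024; Amini et al., 2024; Gui et al., 2024).

Yang et al. also noticed that the optimal model stays memoryless, while a two-token example shows that best-of-$N$ does not. This suggests a quantitative question: *how much memory does selection create?* We measure memory by the number of states that a generator carries from one token to the next.

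Two recent works bound the memory of generators for other targets. Feng and Meng (2026) treat generators whose state is determined by the emitted tokens, and show that hidden randomness can evade their lower bound. The closest work is by Zhang and Alanwar (2026). They sample a product law conditioned on $d$ exact integer conservation laws, using a mixture of $S$-state generators that never violate the laws. They show that the logarithm of the number of components grows at rate $\Theta(S^{-2/d})$ per token.

Fixing the total reward exactly imposes $d$ such laws, which suggests a loss of $mS^{-2/d}$ and a threshold of $m^{d/2}$ states. This turns out to be correct only for $d=1$. Best-of-$N$ fixes the reward only to within $O(1)$, so a generator may round, and a lower bound cannot rely on exact support. Our contributions are as follows.

- For every reward, we show that the optimal reverse KL divergence is governed by an explicit cost of rounding the rewards to a grid. A simple counter is optimal among hidden Markov generators, up to a factor $e^{O(\sqrt{\log S})}$ and constants.
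- For badly approximable rewards, we remove that factor and obtain the order $mS^{-2d/(2d-1)}$, uniformly in $m$ and $S$, until the loss reaches a constant.
- For these rewards, we show that $m^{1-1/(2d)}$ states is the threshold for total variation and for forward KL divergence. With three tokens, it is $m^{1/2}$ for rewards $(0,\frac12,1)$ and $m^{3/4}$ for rewards $(0,\frac1{\sqrt2},1)$.

## 2 Problem Setup

We fix a prompt and omit it from the notation. A response is a sequence $Y^m\in[K]^m$.

**Assumption 1 (memoryless reference model and linear reward).** The reference model is $p^m$, where every $p_k>0$. The reward of $y^m$ is $\sum_i r_{y_i}$, where $r\in\mathbb R^K$ is not constant.

Increasing affine maps of $r$ change neither alignment method, so we normalize $0=r_1\le\dots\le r_K=1$. Fix $\delta$ with $0<\delta<-\log p\{k:r_k=1\}$. There is a unique $\alpha>0$ for which $\phi_k\propto p_ke^{\alpha r_k}$ satisfies $D_{\rm KL}(\phi\|p)=\delta$. The optimal model with KL budget $m\delta$ is $\phi^m$ (Yang et al., 2024). Let $\pi$ be the law of best-of-$N$ for $N=\lceil e^{m\delta}\rceil$, with ties broken uniformly.

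**Definition 1 ($S$-state model).** An $S$-state model starts from a fixed state $s_0$. At time $t$ it draws $(Y_t,s_t)\in[K]\times[S]$ from a distribution that depends only on $t$ and $s_{t-1}$. Let $\mathcal M_S$ be the set of resulting laws of $Y^m$.

The states may be hidden, and computation is unrestricted. Note that $\phi^m\in\mathcal M_1$.

**Definition 2 (distillation losses).** With infima over $\nu\in\mathcal M_S$, let
$$D^{\rm rev}_m(S)=\inf D_{\rm KL}(\nu\|\pi),\qquad D^{\rm fwd}_m(S)=\inf D_{\rm KL}(\pi\|\nu),\qquad D^{\rm tv}_m(S)=\inf d_{\rm TV}(\nu,\pi).$$

Logarithms are natural. Positive constants $c,C$ may change from line to line. They depend only on $p,r,\delta$, and on the exponent $w$ below when it appears. We often use the variational inequality
$$\mathbb E_Pf\le D_{\rm KL}(P\|P')+\log\mathbb E_{P'}e^f.\tag{1}$$

## 3 The Best-of-$N$ Distribution

We first describe how $\pi$ differs from $\phi^m$. Define
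$$R_t=\sum_{i\le t}(r_{Y_i}-\mathbb E_\phi r),\qquad \tau=-\frac{\log m}{2\alpha},\qquad u=R_m-\tau .$$
In Lemmas 1, 2, 4 and 5, $m$ is larger than a constant.

**Lemma 1 (density of best-of-$N$).** *We have $\pi(y^m)=\sqrt m\,g_m(u)\,\phi^m(y^m)$ for a function $g_m$ of the attainable values of $u$. For some constant $a>0$,*
$$g_m(u)\le C\exp(-\alpha|u|-ce^{-au}),\tag{2}$$
$$-\log g_m(u)\le \alpha u+C+Ce^{-2\alpha u}.\tag{3}$$
*If the rewards lie in no grid $h\mathbb Z$, then $g_m(u)-g_*(u)\to0$ uniformly for bounded attainable $u$, where $g_*(u)=\exp(-\alpha u-c_*e^{-\alpha u})$ and $c_*>0$.*

The proof, in Appendix A, combines the best-of-$N$ formula (Beirami et al., 2024) with tail estimates in the style of Bahadur and Rao (1960). The lemma says that $\pi$ is roughly $\phi^m$ conditioned on $u=O(1)$, whereas $u$ has order $\sqrt m$ under $\phi^m$.

**Lemma 2 (tails and prefixes).** *We have $\mathbb E_\pi\exp(\alpha|u|/2+ce^{-au})\le C$. For $m'=\lfloor m/2\rfloor$, the law of $Y^{m'}$ under $\pi$ is pointwise at most $C\phi^{m'}$.*

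*Proof.* Under $\phi^m$, given $Y^{m'}$, the Berry–Esseen theorem shows that $u$ falls in any unit interval with probability at most $C/\sqrt m$. Both claims follow by summing (2) over unit intervals. ∎

## 4 Main Results

To keep $u$ bounded, a generator can store the running reward on a grid of spacing $h$. A finer grid reduces the rounding error, but $S$ states then cover a shorter range $Sh$. The following quantity balances the two effects.

**Definition 3 (rounding cost).** Let
$$\eta(h)=\max_k\operatorname{dist}(r_k,h\mathbb Z),\qquad \kappa(S)=\inf_{0<h\le1}\Big(\eta(h)+\frac1{Sh}\Big).$$

Since $\eta(h)\le h/2$, we have $S^{-1}\le\kappa(S)\le2S^{-1/2}$. The quantity is a relative of the least common denominator of Rudelson and Vershynin (2008).

**Definition 4 (rank and Diophantine condition).** Let $\theta=(\theta_1,\dots,\theta_d)$ be a $\mathbb Z$-basis of the group generated by $r_1,\dots,r_K$. We call $d$ the *rank* of $r$. We say that $r$ is *$w$-Diophantine* if
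$$|\langle\mathbf z,\theta\rangle|\ge c|\mathbf z|^{-w}\quad\text{for all }\mathbf z\in\mathbb Z^d\setminus\{0\}.$$
The pigeonhole principle forces $w\ge d-1$. We call $r$ *badly approximable* if $w=d-1$ is allowed.

Rational rewards are badly approximable, with $d=1$.

### 4.1 Counters

**Lemma 3 (performance of counters).** *For all $m$ and $S$,*
$$D^{\rm rev}_m(S)\le C(1+m\kappa(S)^2),\qquad D^{\rm fwd}_m(S)\le\log(1+m\kappa(S)^2)+C.$$
*If $m\kappa(S_m)^2\to0$, then $D^{\rm fwd}_m(S_m)\to0$. These bounds are achieved by models whose state is a function of the emitted tokens.*

*Proof sketch.* For reverse KL, we condition the rounded reward to stay in a tube of width at most $Sh$, and aim slightly above $\tau$. For forward KL, we store the rounded reward modulo $Sh$. The full proof is in Appendix B. ∎

Rounding followed by dynamic programming is a classical sampling technique (Dyer, 2003). The main task is to show that no other use of the states is substantially better.

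### 4.2 Trackers

We show that a model close to $\pi$ contains an approximate counter, whatever its states represent.

**Definition 5 (tracker).** Let $J$ be a nonempty set of consecutive integers in $(m/4,m/2]$, and let $\Lambda\ge1$. An *$(S,\Lambda)$-tracker on $J$* consists of a constant $Q_0$ and a joint law of $Y^{m'}$, a side variable $U$, and real variables $(Q_t)_{t\in J}$, such that:

- **(T1)** Given $U$, each $X_t:=Q_t-R_t$ takes at most $S$ values.
- **(T2)** $\mathbb E\,D_{\rm KL}(\operatorname{law}(Y^{m'}\mid U)\,\|\,\phi^{m'})\le\Lambda$.
- **(T3)** For all $t_1<\dots<t_k$ in $J$ and all $\sigma\in(0,1]$, with $t_0=0$,
$$\sum_{j=1}^k\mathbb E|Q_{t_j}-Q_{t_{j-1}}|\le k\sigma+\Lambda/\sigma .$$

One may think of $Q_t$ as a slowly changing forecast of the final reward.

**Lemma 4 (reverse KL gives a tracker).** *If $\nu\in\mathcal M_S$ and $D=D_{\rm KL}(\nu\|\pi)$, then there is an $(S,C(1+D))$-tracker with $|J|\ge m/5$.*

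*Proof.* Work under $\nu$, take $U$ constant, and let $J$ contain all integers in $(m/4,m/2]$. Let $\mathcal F_t$ be generated by the tokens and states up to time $t$, and set
$$Q_t=-\tfrac1a\log\mathbb E[e^{-aR_m}\mid\mathcal F_t].$$
This is the exponential value function of risk-sensitive control. Since $Q_t-R_t$ is a function of $s_t$, (T1) holds. Data processing and Lemma 2 give (T2).

By (1) and Lemma 2, $\mathbb E|u|+\mathbb Ee^{-au}\le C(1+D)$. Hence
$$\mathbb E(Q_m-Q_0)=\mathbb Eu+\tfrac1a\log\mathbb Ee^{-au}\le C(1+D).$$
Every increment $\Delta=Q_{t'}-Q_t$ with $t<t'$ satisfies $\mathbb Ee^{-a\Delta}=1$. Therefore
$$a\,\mathbb E\Delta=\mathbb E[e^{-a\Delta}-1+a\Delta]\ge c\,\mathbb E\min(|\Delta|,\Delta^2).$$
Sum this over the increments along $0,t_1,\dots,t_k,m$. The left side telescopes. Since $|\Delta|\le\sigma+\min(|\Delta|,\Delta^2)/\sigma$ for $\sigma\le1$, we obtain (T3). ∎

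Closeness in total variation gives no control of exponential moments. In Appendix C we use a random conditional quantile in place of the value function, and prove the following.

**Lemma 5 (overlap gives a tracker).** *Let $\nu\in\mathcal M_S$ and $\beta=1-d_{\rm TV}(\nu,\pi)$. If $m\ge C\beta^{-3}$, then there is an $(S,C\beta^{-5})$-tracker with $|J|\ge c\beta^3m$.*

**Lemma 6 (trackers need many states).** *Suppose that an $(S,\Lambda)$-tracker on $J$ exists, and let $\varepsilon=\sqrt{\Lambda/|J|}$. Then, for a constant $C_*$,*
$$\varepsilon\ge c\,\kappa(S)e^{-C_*\sqrt{\log S}}.$$
*If $r$ has rank $d$ and is $w$-Diophantine, then also $\varepsilon\ge cS^{-(w+1)/(w+d)}$.*

*Proof sketch.* Over blocks of length $\sigma^2/\varepsilon^2$, the increments of $X_t$ reproduce the block rewards to accuracy $\sigma$. Thus the digits of $X_t$ at scale $\sigma$ must carry nearly as much entropy as those of a block reward. We use a different block length at each scale and add the entropies. The full proof is in Appendix C. ∎

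### 4.3 The Memory-Divergence Tradeoff

We can now state the general result.

**Theorem 1 (arbitrary rewards).** *Write $\kappa=\kappa(S)$ and $\underline\kappa=\kappa e^{-C_*\sqrt{\log S}}$. For all $m,S\ge1$,*
$$c\,m\underline\kappa^2\le1+D^{\rm rev}_m(S)\le C(1+m\kappa^2),\tag{4}$$
$$D^{\rm tv}_m(S)\ge1-C(m\underline\kappa^2)^{-1/8},\tag{5}$$
$$\tfrac18\log(m\underline\kappa^2)-C\le D^{\rm fwd}_m(S)\le\log(1+m\kappa^2)+C.\tag{6}$$
*If $r$ has rank $d$ and is $w$-Diophantine, these bounds also hold with $\underline\kappa=S^{-(w+1)/(w+d)}$. For every $r$, if $m\kappa(S_m)^2\to0$, then $D^{\rm fwd}_m(S_m)$ and $D^{\rm tv}_m(S_m)$ tend to $0$.*

*Proof.* Lemma 3 and Pinsker's inequality give the upper bounds and the limits. The lower bounds are trivial for bounded $m$, because $\underline\kappa\le2$. Lemmas 4 and 6 give the lower bound in (4). Lemmas 5 and 6 give $m\underline\kappa^2\le C\beta^{-8}$, which also holds trivially when $m<C\beta^{-3}$. This proves (5). The Bretagnolle–Huber inequality $\beta\ge\frac12e^{-D_{\rm KL}(\pi\|\nu)}$ then gives the lower bound in (6). ∎

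To make the tradeoff explicit we need one more estimate, also proved in Appendix C.

**Lemma 7 (rounding Diophantine rewards).** *If $r$ is $w$-Diophantine, then $\kappa(S)\le CS^{-(w+1)/(2w+1)}$.*

**Theorem 2 (memory threshold of best-of-$N$).** *Let $r$ be badly approximable of rank $d$. Then, up to constant factors and uniformly in $m,S\ge1$,*
$$1+D^{\rm rev}_m(S)\asymp1+mS^{-2d/(2d-1)}.$$
*Moreover, as $m\to\infty$:*

- *if $S_m/m^{1-1/(2d)}\to\infty$, then $D^{\rm tv}_m(S_m)\to0$ and $D^{\rm fwd}_m(S_m)\to0$;*
- *if $S_m/m^{1-1/(2d)}\to0$, then $D^{\rm tv}_m(S_m)\to1$ and $D^{\rm fwd}_m(S_m)\to\infty$.*

*Proof.* For $w=d-1$, the exponents $\frac{w+1}{w+d}$ in Theorem 1 and $\frac{w+1}{2w+1}$ in Lemma 7 both equal $\frac d{2d-1}$. ∎

**Corollary 1 (generic and algebraic rewards).** *The following holds for Lebesgue-almost every $r$, with $d=K-1$, and for every $r$ of rank $d$ with algebraic entries. For each $\xi>0$, with constants depending on $\xi$,*
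$$c\,mS^{-\frac{2d}{2d-1}-\xi}\le1+D^{\rm rev}_m(S)\le C\big(1+mS^{-\frac{2d}{2d-1}+\xi}\big).$$
*Also, $D^{\rm tv}_m(\lceil m^s\rceil)$ tends to $0$ for $s>1-\frac1{2d}$, and to $1$ for $s<1-\frac1{2d}$.*

*Proof.* Such rewards are $w$-Diophantine for every $w>d-1$. For almost every $r$, this follows from the Borel–Cantelli lemma, since $\sum_{\mathbf z\ne0}|\mathbf z|^{-w-1}<\infty$. For algebraic $r$, it is the theorem of Schmidt (1970). Take $w$ close to $d-1$ in Theorem 1 and Lemma 7. ∎

**Example 1 (three tokens).** Let $r=(0,x,1)$.

| $x$ | reverse KL below the threshold | threshold |
|---|---|---|
| rational | $m/S^2$ | $m^{1/2}$ |
| quadratic irrational | $m/S^{4/3}$ | $m^{3/4}$ |
| almost every $x$ | $m/S^{4/3+o(1)}$ | $m^{3/4+o(1)}$ |

For a Liouville number there is no single exponent. Write $x=j/q+\xi$ along approximations with $\log|\xi|/\log q\to-\infty$. At $S=\lfloor q/|\xi|\rfloor$, the grid $h=1/q$ gives $\kappa(S)=S^{-1+o(1)}$. On the other hand, $\operatorname{dist}(q\xi,h\mathbb Z)\le2q\eta(h)$ for every $h$, so either $h\le2q|\xi|$ or $\eta(h)\ge|\xi|/2$. At $S=\lfloor1/(q\xi^2)\rfloor$, this gives $\kappa(S)\ge|\xi|/2=S^{-1/2-o(1)}$. By (4), the loss per token on long responses oscillates between $S^{-2+o(1)}$ and $S^{-1+o(1)}$.

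## 5 Concluding Remarks

The optimal KL-constrained model needs one state. Best-of-$N$ has the same reward and KL divergence to first order, yet imitating it takes $(1-\frac1{2(K-1)}+o(1))\log_2m$ bits of memory for almost every reward. This exponent depends on neither $p$ nor $\delta$. The constants do depend on the alphabet and the rewards, so the results concern long responses over a fixed alphabet.

Two gaps remain. We do not know whether the factor $e^{-C_*\sqrt{\log S}}$ can be removed for every reward. Also, (6) determines the forward KL divergence below the threshold only up to a constant factor.

## Appendix A: Proofs of Properties of Best-of-$N$

We need two standard estimates in a uniform form. The second is a local version of the small deviation bound of Mogulskii (1974).

**Lemma 8 (random walk estimates).** *Let $V_t$ be the partial sums of i.i.d. centered variables with variance at least $v>0$, supported in an interval of length $2$. With constants depending only on $v$:*

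*(a) $\mathbb P(V_n\in[x,x+1])\le Cn^{-1/2}e^{-cx^2/n}$.*

*(b) There are $b,c_0,W_0>0$ such that, for $W_0\le W\le\sqrt n$ and $|x|\le c_0n$,*
$$\mathbb P\big(x<V_n\le x+b,\ |V_t-tx/n|\le W\ \ \forall t\le n\big)\ge cn^{-1/2}e^{-Cx^2/n-Cn/W^2}.$$

*Proof.* (a) Berry–Esseen gives the bound $C/\sqrt n$. On the event in question, one half of the steps has a sum of absolute value at least $(|x|-1)/2$. Apply Hoeffding's inequality to that half and the bound $C/\sqrt n$ to the other.

(b) First let $x=0$. Put $n_0=\lfloor\xi W^2\rfloor$ for a small constant $\xi\le1/4$, and split the steps into stretches of lengths in $[n_0,2n_0]$. Suppose that a stretch starts in $I=[-\sqrt{n_0},\sqrt{n_0}]$. If $b$ is a large constant, Berry–Esseen shows that it ends in any given subinterval of $I$ of length $b$ with probability at least $2/\sqrt{n_0}$.

If it does so but leaves $[-W,W]$, then some partial sum of its first half, or of its reversed second half, exceeds $W/2$ in absolute value. Apply Kolmogorov's inequality to that half and (a) to the other. This event has probability at most $Cb\xi/\sqrt{n_0}\le1/\sqrt{n_0}$ for small $\xi$.

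Choose $W_0$ so that $\sqrt{n_0}\ge b$. Summing over disjoint subintervals, each stretch stays in $[-W,W]$ and ends in $I$ with probability at least $c$. The last one stays in $[-W,W]$ and ends in $(0,b]$ with probability at least $n^{-1/2}$. There are at most $Cn/W^2$ stretches, which proves the case $x=0$.

For general $x$, tilt the steps exponentially so that their mean is $x/n$. If $c_0$ is small, the tilting parameter satisfies $|\lambda|\le C|x|/n$ and the variance stays above $v/2$. Apply the first case to the recentered steps. On the event, the likelihood ratio of the original law to the tilted law is at least $e^{-\lambda V_n}\ge ce^{-Cx^2/n}$. ∎

*Proof of Lemma 1.* Let $G(x)=p^m(u>x)$ and $\bar G(x)=p^m(u\ge x)$. Given its reward, the winner has the conditional law of $p^m$. Hence $\pi=\Omega(u)\,p^m$, where
$$\Omega=\sum_{i=0}^{N-1}(1-G)^i(1-\bar G)^{N-1-i},\qquad N(1-\bar G)^{N-1}\le\Omega\le N(1-G)^{N-1}.\tag{7}$$
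Since $\phi^m/p^m=e^{m\delta+\alpha R_m}$ and $e^{-\alpha\tau}=\sqrt m$, we have
$$g_m(u)=e^{-m\delta}\Omega(u)e^{-\alpha u},\qquad e^{m\delta}G(x)=\sqrt m\,\mathbb E_\phi[e^{-\alpha u};u>x],\tag{8}$$
and similarly for $\bar G$. Lemma 8(a) gives $N\bar G(x)\le Ce^{-\alpha x}$ for all $x$.

For $-m\le x\le0$, apply Lemma 8(b) with $W=\sqrt m$ at the point $\tau+\xi x$, where $\xi$ is a small constant. This gives
$$NG(x)\ge NG(\xi x)\ge c\exp(\alpha\xi|x|-C\xi^2x^2/m)\ge ce^{a|x|},\qquad a=\alpha\xi/2.$$
By (7) and (8), $g_m(u)\le2e^{-\alpha u-NG(u)/2}$. For $u\ge0$, this gives (2) directly. For $-m\le u<0$, half of the doubly exponential factor absorbs $e^{2\alpha|u|}$, and (2) follows again. Values below $-m$ are not attainable.

If $\bar G(u)\le1/2$, then $-\log(\Omega/N)\le2N\bar G(u)\le Ce^{-\alpha u}$, which gives (3). Otherwise $N\le Ce^{-\alpha u}$. In that case $\Omega\ge(1-G)^{N-1}\ge(\min_kp_k)^{mN}$, so
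$$m\delta-\log\Omega\le CN^2\le Ce^{-2\alpha u},$$
and (3) holds as well.

For nonlattice steps of variance $v$, the local limit theorem of Stone (1965) states that, for each fixed $\ell>0$ and uniformly in $x$,
$$\sqrt m\,\phi^m(R_m\in[x,x+\ell))=\ell(2\pi v)^{-1/2}e^{-x^2/(2vm)}+o(1),$$
where $\pi$ denotes the circle constant in this formula only. Since $\tau=o(\sqrt m)$, (8) and Lemma 8(a) show that $NG(x)$ and $N\bar G(x)$ converge to $c_*e^{-\alpha x}$, uniformly for bounded $x$. The last claim now follows from (7). ∎

## Appendix B: Proofs of the Upper Bounds

*Proof of Lemma 3.* By (7), the model that always emits token $K$ has reverse divergence at most $m\log(1/p_K)$, and $p^m$ has forward divergence at most $\log N$. We may therefore assume that $m$ is large. For the reverse bound, we may also assume that $\kappa=\kappa(S)$ is below a small constant.

Choose $h$ with $\eta(h)+1/(Sh)\le2\kappa$, and round each $r_k$ to a nearest $\tilde r_k\in h\mathbb Z$. Let
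$$\tilde R_t=\sum_{i\le t}(\tilde r_{Y_i}-\mathbb E_\phi\tilde r),\qquad\tilde u=\tilde R_m-\tau,\qquad Z=u-\tilde u.$$
Since $\tilde r_1=0$ and $\tilde r_K\ge1/2$, Lemma 8 applies to $\tilde R_t$ with uniform constants. Under $\phi^m$, the summands of $Z$ are centered and have range at most $4\kappa$. For $|\lambda|\le1/\kappa$, tilting by $e^{\lambda Z}$ keeps each token probability at least $e^{-4}\phi_k$. Hoeffding's lemma and Lemma 8(a) under this tilt give
$$\mathbb E_\phi[e^{\lambda Z};\tilde u\in[x,x+1]]\le Cm^{-1/2}e^{2\lambda^2m\kappa^2}.\tag{9}$$
The same bound holds with $u$ in place of $\tilde u$.

**Reverse divergence.** Let $W=\min(\sqrt m,Sh/4)$ and $x=\tau+Am\kappa^2$. The constant $A$ is chosen below, and we may assume that $\kappa\le1/A$. Let $\nu=\phi^m(\cdot\mid\mathcal E)$, where
$$\mathcal E=\{x<\tilde R_m\le x+b,\ |\tilde R_t-tx/m|\le W\ \ \forall t\}.$$
Under $\nu$, the law of the next token depends on the past only through $t$ and $\tilde R_t$. At each time, $\tilde R_t$ takes at most $2W/h+1\le S$ values. Thus $\nu\in\mathcal M_S$.

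We have $x^2/m\le C+2m\kappa^2$ and $m/W^2\le1+64m\kappa^2$. Lemma 8(b) and (9) give
$$\phi^m(\mathcal E)\ge cm^{-1/2}e^{-C_1m\kappa^2},\qquad\mathbb E_\nu e^{\pm2\alpha Z}\le Ce^{C_2m\kappa^2},$$
where $C_1$ and $C_2$ do not depend on $A$. Set $A=C_2/(2\alpha)$. On $\mathcal E$ we have $0<\tilde u-Am\kappa^2\le b$. Hence $\mathbb E_\nu e^{-2\alpha u}\le C$, and Jensen's inequality gives $\mathbb E_\nu u\le C(1+m\kappa^2)$. By (3),
$$D_{\rm KL}(\nu\|\pi)=-\log\big(\sqrt m\,\phi^m(\mathcal E)\big)-\mathbb E_\nu\log g_m(u)\le C(1+m\kappa^2).$$

**Forward divergence.** For a function $f\ge0$, let $\nu\propto\phi^m\sum_{j\in\mathbb Z}f(\tilde u+jSh)$. The weight depends only on $\sum_i\tilde r_{Y_i}/h$ modulo $S$. The running value of this residue therefore serves as a state, and $\nu\in\mathcal M_S$. Bounding the weight below by its term $j=0$ gives
$$D_{\rm KL}(\pi\|\nu)\le\log\sum_jz_j+\mathbb E_\pi\log\frac{g_m(u)}{f(\tilde u)},\qquad z_j=\sqrt m\,\mathbb E_\phi f(\tilde u+jSh).\tag{10}$$
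Lemma 8(a) and (9) give, respectively,
$$z_j\le C\sum_{i\in\mathbb Z}e^{-c(\tau+i-jSh)^2/m}\sup_{[i,i+1]}f,\tag{11}$$
$$\sqrt m\,\mathbb E_\phi\big[e^{-\alpha|u|}e^{|Z|/(\kappa\sqrt m)}\big]\le C.\tag{12}$$

Take $f(x)=e^{-|x|/\omega}$ with $\omega=1+\kappa\sqrt m$. By (11), $\sum_jz_j\le C\omega(1+\sqrt m/(Sh))\le C(1+m\kappa^2)$. By (2) and (12), $\mathbb E_\pi|\tilde u|\le C\omega$, so the last term in (10) is at most $C$. This proves the forward bound.

**Vanishing divergence.** Suppose that $m\kappa^2\to0$, so that $Sh/\sqrt m\to\infty$. If $f(x)\le Ce^{-\alpha|x|}$, then (11) and dominated convergence give $\sum_{j\ne0}z_j\to0$.

If $d=1$, use $h=|\theta_1|$ instead. We still have $Sh/\sqrt m\to\infty$, because $\kappa\ge1/S$. Now $\tilde u=u$. Take $f=g_m$, extended by zero. Then $z_0=1$ and the last term of (10) is zero.

If $d\ge2$, take $f=g_*$. By (12),
$$\zeta:=\sqrt m\,\mathbb E_\phi\big[e^{-\alpha|u|}|Z|e^{\alpha|Z|}\big]=O(\kappa\sqrt m)\to0.$$
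Since $|g_*'(x)|\le Ce^{-\alpha|x|}$, replacing $\tilde u$ by $u$ changes $z_0$ by at most $C\zeta$. Lemmas 1 and 8(a) give $\sqrt m\,\mathbb E_\phi|g_*(u)-g_m(u)|\to0$. Therefore $z_0\to1$.

Next, (2) gives $g_m(u)(1+e^{-\alpha u})\le Ce^{-\alpha|u|}$, and
$$|\log g_*(u)-\log g_*(\tilde u)|\le C(1+e^{-\alpha u})|Z|e^{\alpha|Z|}.$$
So the last term of (10) is at most $C\zeta+\mathbb E_\pi\log(g_m(u)/g_*(u))$. For fixed $T$, this logarithm tends to zero uniformly on $|u|\le T$. It is always at most $C(1+e^{-\alpha u})$, so the region $|u|>T$ contributes at most $Ce^{-\alpha T}$. Letting $m\to\infty$ and then $T\to\infty$ completes the proof. ∎

## Appendix C: Proofs of the Lower Bounds and Rounding Estimates

*Proof of Lemma 5.* By Lemma 2, the interval $I=[\tau-A,\tau+A]$ with $A=C\log(2/\beta)$ satisfies $\pi(R_m\notin I)\le\beta/2$. Run the model $\nu$, and then toss a coin with success probability $\min(1,\pi(Y^m)/\nu(Y^m))$. Let $\mathcal G$ be the event that the coin succeeds and $R_m\in I$. Then $\mathbb P(\mathcal G)\ge\beta/2$ and $\mathbb P(Y^m=y^m,\mathcal G)\le\pi(y^m)$.

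With $\mathcal F_t$ as in Lemma 4, consider the $[0,1]$-valued martingales
$$F_t(x)=\mathbb P(R_m\le x\mid\mathcal F_t),\qquad F_t^+=F_t(\tau+A),\qquad F_t^-=\mathbb P(R_m<\tau-A\mid\mathcal F_t).$$
Split the integers in $(m/4,m/2]$ into $\lceil2^{15}\beta^{-3}\rceil$ intervals, each of size at least $c\beta^3m$. Martingale increments are orthogonal. So across one of these intervals, $J$, the mean squared increments of $F^+$ and $F^-$ sum to at most $2^{-14}\beta^3$.

Let $t_*=\min J$. By Doob's inequality, the probability that $F^+$ or $F^-$ moves more than $\beta/32$ from its value at $t_*$ during $J$ is at most $\beta/8$. Conditioning on $\mathcal F_{t_*}$ also gives
$$\mathbb P(R_m\in I,\ F^+_{t_*}-F^-_{t_*}<\beta/8)\le\beta/8.$$
Thus, with probability at least $\beta/4$, the event $\mathcal G$ occurs and $\bigcap_{t\in J}(F_t^-,F_t^+]$ has length at least $\beta/16$. Let $U$ be independent and uniform on $(0,1)$. The event
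$$\mathcal G'=\mathcal G\cap\{F_t^-<U\le F_t^+\ \ \forall t\in J\}$$
has probability at least $\beta^2/64$.

Set $Q_0=\tau$ and $Q_t=\inf\{x:F_t(x)\ge U\}$ for $t\in J$, and condition on $\mathcal G'$. Quantiles commute with translations, so $Q_t-R_t$ is a function of $(s_t,U)$. This gives (T1). By Lemma 2, the conditioned law of $(Y^{m'},U)$ has density at most $C\beta^{-2}$ with respect to $\phi^{m'}\otimes\mathrm{Unif}$. The chain rule then gives (T2).

On $\mathcal G'$, every $Q_t$ lies in $I$. For $t,t'\in J$ we therefore have, on this event,
$$|Q_t-Q_{t'}|=\int_I\big|\mathbf 1\{U\le F_t(x)\}-\mathbf 1\{U\le F_{t'}(x)\}\big|\,dx.$$
Before conditioning, the integrand has mean $\mathbb E|F_t(x)-F_{t'}(x)|$. Along $t_1<\dots<t_k$, these means sum to at most $\sqrt k$, by orthogonality and Cauchy–Schwarz. The sum in (T3) is thus at most
$$A+128A\beta^{-2}\sqrt k\le k\sigma+CA^2\beta^{-4}/\sigma.$$
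Finally, $A^2\le C/\beta$. ∎

We turn to Lemma 6. The decomposition of entropy by scale follows a method used by Hochman (2014). Diophantine conditions were used to control how random walks spread by Hensley and Su (2001).

For $\ell/\sigma\in\mathbb N$, call a set *$(\sigma,\ell)$-sparse* if it is a translate of a set formed by choosing one cell $[i\sigma,(i+1)\sigma)$ inside each cell $[j\ell,(j+1)\ell)$. Define
$$\gamma(L,\sigma,\ell)=\sup\{\phi^L(R_L\in\mathcal A):\mathcal A\text{ is }(\sigma,\ell)\text{-sparse}\}.$$
Because translates are allowed, $\gamma$ is nonincreasing in $L$.

**Lemma 9 (adding entropy across scales).** *In the setting of Lemma 6, let $\sigma_0\ge\dots\ge\sigma_I>0$ have integer consecutive ratios, with $\sigma_1\le1$. Let $L_i$ be integers with $1\le L_i\le\sigma_i^2/\varepsilon^2$. Then*
$$S\ge\prod_{i=1}^I\frac{e^{-12}}{\gamma(L_i,\sigma_i,\sigma_{i-1})}.$$

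*Proof.* All entropies are conditional on $U$. Write $[x]_\lambda=\lfloor x/\lambda\rfloor$, applied coordinatewise to vectors. Fix $i$, and abbreviate $(L_i,\sigma_i,\sigma_{i-1})$ to $(L,\sigma,\ell)$ and $\gamma(L,\sigma,\ell)$ to $\gamma$. Note that $L\le|J|\le\min J$.

Let $t_1<\dots<t_k$ be one residue class of $J$ modulo $L$. Put $t_0=0$ and $X_0=Q_0$, and let
$$B_j=R_{t_j}-R_{t_{j-1}},\qquad\mathbf B=(B_j)_{j=1}^k,\qquad\mathbf X=(X_{t_j})_{j=1}^k.$$
For $\lambda\in\{\sigma,\ell\}$, the integers $n_j=[B_j]_\lambda+[X_{t_j}]_\lambda-[X_{t_{j-1}}]_\lambda$ satisfy
$$|n_j|\le2+|Q_{t_j}-Q_{t_{j-1}}|/\sigma.$$
Given these integers, $[\mathbf B]_\lambda$ and $[\mathbf X]_\lambda$ determine each other, because $X_0$ is constant. An integer variable satisfies $H(n)\le1+\mathbb E|n|$, by comparison with the law proportional to $e^{-|n|}$. Hence (T3) gives
$$\big|H([\mathbf B]_\lambda)-H([\mathbf X]_\lambda)\big|\le4k+\Lambda/\sigma^2.\tag{13}$$

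Let $q_j$ be the conditional probability, under $\phi^{m'}$, of the observed $[B_j]_\sigma$ given the observed $[B_j]_\ell$. Under $\phi^{m'}$ the blocks are independent. They have length at least $L$, so choosing the most likely fine cell in each coarse cell shows that $\mathbb E_\phi q_j\le\gamma$. Using (T2) first with data processing and the chain rule, and then with (1), we get
$$H([\mathbf B]_\sigma\mid[\mathbf B]_\ell)\ge-\mathbb E\sum_j\log q_j-\Lambda\ge k\log(1/\gamma)-2\Lambda.$$
Since $[x]_\ell$ is a function of $[x]_\sigma$, subadditivity and (13) yield
$$\sum_jH([X_{t_j}]_\sigma\mid[X_{t_j}]_\ell)\ge H([\mathbf X]_\sigma)-H([\mathbf X]_\ell)\ge k(\log(1/\gamma)-8)-4\Lambda/\sigma^2.$$
Add the $L$ residue classes and use $L\Lambda/\sigma^2\le|J|$. This gives
$$\frac1{|J|}\sum_{t\in J}H([X_t]_\sigma\mid[X_t]_\ell)\ge\log(1/\gamma)-12.$$
Now sum over $i$. For each $t$, the entropies telescope to at most $H(X_t)\le\log S$. ∎

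**Lemma 10 (block rewards avoid sparse sets).**

*(a) Suppose that $\mathbf n\in\mathbb Z^K$ has coordinate sum zero and $\sigma\le|\langle\mathbf n,r\rangle|\le C'\sigma$. Then $\gamma(L,\sigma,M\sigma)\le C(1/M+|\mathbf n|/\sqrt L)$ for all $M\in\mathbb N$, where $C$ may depend on $C'$.*

*(b) If $r$ has rank $d$ and is $w$-Diophantine, then $\gamma(L,1/\lceil L^{w/2}\rceil,1)\le CL^{-(d-1)/2}$.*

*Proof.* (a) Let $f$ be the probability mass function of the vector of token counts under $\phi^L$. Moving one count from token $k$ to token $k'$ changes $f$ by at most $C/\sqrt L$ in $\ell^1$. Indeed, given the other counts, the count of $k$ is binomial with some number $T$ of trials. By unimodality, the conditional change is twice the largest atom, which is at most $C/\sqrt{T+1}$. Since $T$ is itself binomial, $\mathbb E(T+1)^{-1}\le C/L$. The triangle inequality now gives
$$\sum_{\mathbf x}|f(\mathbf x+\mathbf n)-f(\mathbf x)|\le C|\mathbf n|/\sqrt L.$$

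Partition $\mathbb Z^K$ into runs $\{\mathbf x,\mathbf x+\mathbf n,\dots,\mathbf x+(M-1)\mathbf n\}$. The rewards along a run are $\sigma$-separated and span at most $C'M\sigma$. So at most $C'+2$ of them lie in a given sparse set. The maximum of $f$ on a run is at most its average plus its total variation along the run. Summing over runs proves (a).

(b) Write $r_k=\langle\mathbf z_k,\theta\rangle$, and let $\mathbf V=\sum_{i\le L}\mathbf z_{Y_i}$. The steps include $0$ and generate $\mathbb Z^d$, so every atom of $\mathbf V$ is at most $CL^{-d/2}$ (Spitzer, 1976, P7.6). Splitting the steps in half, as in Lemma 8(a), gives
$$\mathbb P(\mathbf V=\mathbf z)\le CL^{-d/2}e^{-c|\mathbf z-\mathbb E\mathbf V|^2/L}.$$
Tile $\mathbb Z^d$ by cubes of side $\lceil\sqrt L\rceil$. Within a cube, the values $\langle\mathbf z,\theta\rangle$ are $cL^{-w/2}$-separated and span at most $C\sqrt L$. So at most $C\sqrt L$ of them lie in a given sparse set. The largest atoms of the cubes sum to at most $CL^{-d/2}$, which proves (b). ∎

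The next lemma uses the transference theorem of Håstad (1988). For a full-rank lattice $\mathcal L\subset\mathbb R^n$ and a point $\mathbf x\notin\mathcal L$, it provides a nonzero vector $\mathbf v$ in the dual lattice such that
$$\operatorname{dist}(\langle\mathbf v,\mathbf x\rangle,\mathbb Z)\ge\frac{|\mathbf v|\operatorname{dist}(\mathbf x,\mathcal L)}{6n^2+1}.$$

**Lemma 11 (poor rounding gives a short near-relation).** *Let $\sigma\le1/2$, and suppose that $\eta(h)\ge\eta_0>0$ for all $h\in[\sigma/2,2\sigma]$. Then some $\mathbf n\in\mathbb Z^K$ with coordinate sum zero satisfies*
$$0<|\langle\mathbf n,r\rangle|\le C\sigma,\qquad\eta_0|\mathbf n|\le C|\langle\mathbf n,r\rangle|.$$

*Proof.* Let $\rho=(r_2,\dots,r_K)$, so that $|\rho|\ge1$. Let $T$ be the symmetric linear map that scales the direction of $\rho$ by $\sigma/|\rho|$ and its orthogonal complement by $\sigma/\eta_0$. Put $\mathcal L=T\mathbb Z^{K-1}$ and $\mathbf x=\rho/|\rho|$.

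Suppose that an integer vector $\mathbf z=\lambda\rho+\mathbf z_\perp$ satisfies $|T\mathbf z-\mathbf x|<1/2$. Then $|\sigma\lambda-1|<1/2$ and $|\mathbf z_\perp|<\eta_0/(2\sigma)$. Thus $h=1/\lambda$ lies in $[\sigma/2,2\sigma]$ and $|\rho-h\mathbf z|<\eta_0$, a contradiction. Therefore $\operatorname{dist}(\mathbf x,\mathcal L)\ge1/2$.

Take the dual vector $\mathbf v=T^{-1}\mathbf n'$ from Håstad's theorem, where $\mathbf n'\in\mathbb Z^{K-1}$, and let $y=\langle\mathbf n',\rho\rangle$. Then $\langle\mathbf v,\mathbf x\rangle=y/\sigma$, and
$$0<|\mathbf v|^2=\frac{y^2+\eta_0^2|\mathbf n'_\perp|^2}{\sigma^2}\le C\min\Big(1,\frac{y^2}{\sigma^2}\Big).$$
Hence $0<|y|\le C\sigma$ and $\eta_0|\mathbf n'_\perp|\le C|y|$. The component of $\mathbf n'$ along $\rho$ has length at most $|y|$, and $\eta_0\le1$. Finally, prepend a coordinate that makes the sum zero. This does not change the inner product, since $r_1=0$. ∎

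*Proof of Lemma 6.* We may assume that $\varepsilon\le1/2$. In both parts we apply Lemma 9 with $\sigma_0=\lceil1/\varepsilon\rceil$, $\sigma_1=1$ and $L_1=\lfloor\varepsilon^{-2}\rfloor$. Lemma 10(a) with $\mathbf n=(-1,0,\dots,0,1)$ gives $\gamma(L_1,\sigma_1,\sigma_0)\le C\varepsilon$.

**Diophantine rewards.** Add one more scale, with $L_2=\lfloor(2\varepsilon)^{-2/(w+1)}\rfloor$ and $\sigma_2=1/\lceil L_2^{w/2}\rceil$. This is allowed because $\sigma_2^2/\varepsilon^2\ge L_2^{-w}(2\varepsilon)^{-2}\ge L_2$. Lemmas 9 and 10(b) give
$$S\ge c\varepsilon^{-1}L_2^{(d-1)/2}\ge c\varepsilon^{-(w+d)/(w+1)}.$$

**Arbitrary rewards.** For an integer $M\ge2$, put $\sigma_i=M^{1-i}$ for $i\ge2$. Call $i\ge2$ *rough* if $\eta(h)\ge M\varepsilon$ for all $h\in[\sigma_i/2,2\sigma_i]$. A rough index has $\sigma_i\ge\varepsilon$, so there is a first index $I+1\ge2$ that is not rough.

For $2\le i\le I$, let $L_i=\lfloor\sigma_i^2/\varepsilon^2\rfloor$. A suitable integer multiple $\mathbf n$ of the vector from Lemma 11 satisfies
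$$\sigma_i\le|\langle\mathbf n,r\rangle|\le C\sigma_i,\qquad|\mathbf n|\le\frac{C\sigma_i}{M\varepsilon}\le\frac{C\sqrt{L_i}}M.$$
By Lemma 10(a), $\gamma(L_i,\sigma_i,\sigma_{i-1})\le C/M$. Lemma 9 gives
$$S\ge e^{-C_0I}M^{I-1}/\varepsilon,\tag{14}$$
where $C_0\ge1$ does not depend on $M$. Choose $M=\lceil\exp(2C_0+\sqrt{\log S})\rceil$. Then (14) implies $(I-1)(C_0+\sqrt{\log S})\le C_0+\log S$, so $I\le2+\sqrt{\log S}$.

Since $I+1$ is not rough, some $h\in[M^{-I}/2,1]$ has $\eta(h)<M\varepsilon$. Using (14) again,
$$\kappa(S)\le M\varepsilon+2M^I/S\le M\varepsilon(1+2e^{C_0I})\le Ce^{C_*\sqrt{\log S}}\varepsilon.\qquad∎$$

*Proof of Lemma 7.* If $w=0$, then $d=1$, and $h=|\theta_1|$ has $\eta(h)=0$. Otherwise let $\sigma=\frac12S^{-w/(2w+1)}$, and let $\eta_0$ be the infimum of $\eta$ on $[\sigma/2,2\sigma]$.

If $\eta_0>0$, express the vector from Lemma 11 in the basis $\theta$. This gives a nonzero $\mathbf z\in\mathbb Z^d$ with $|\mathbf z|\le C\sigma/\eta_0$ and $|\langle\mathbf z,\theta\rangle|\le C\sigma$. The Diophantine condition then implies $\eta_0\le C\sigma^{1+1/w}$, which is also true when $\eta_0=0$. Hence
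$$\kappa(S)\le\eta_0+\frac2{S\sigma}\le CS^{-(w+1)/(2w+1)}.\qquad∎$$
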